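# On the hidden convexity of the 1-dimensional Vector Quantization distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the following theorem: when a scalar distribution $\mu$ has a ln-concave density, its quantization distortion has exactly one ordered critical point, which is a global minimum. The proof is a change of variables. The distortion becomes strictly convex once each prototype $x_i$ is replaced by $\mu((-\infty,x_i])$, and this follows from the convexity of $u^2/v$. Conversely, this convexity holds for every number of prototypes only if the density is ln-concave.

&nbsp;

The *Competitive Learning Vector Quantization* algorithm codes a distribution $\mu$ with a finite second moment by $n$ prototypes. On the real line, its equilibrium points are the critical points of the *distortion*

$$E_n^\mu(x_1,\cdots,x_n):=\int_{\mathbb R}\min_{1\le i\le n}(x_i-u)^2\,\mu(du).$$

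This function is not convex in general. Nevertheless, Lamberton and Pagès [6] showed that it has a single ordered critical point when the density of $\mu$ is strictly ln-concave, or is ln-concave with a nonzero limit at one end of its support. Results of this kind go back to Fleischer [2]. Uniqueness for all ln-concave densities is due to Trushkin [9] and Kieffer [5] (see also [3] and [7]).

The proofs we know for general $n$ analyse the equations $\nabla E_n^\mu=0$, in two stages. The first is an estimate of how the centroid of a cell moves with its endpoints, or of the Hessian at a critical point. The second makes this estimate global, by a cell-to-cell comparison of solutions, a study of Lloyd's fixed point map, or a topological argument. Thus [6] needs the positivity of the Hessian, a Mountain pass Lemma for domains with boundary and a truncation of the support (see [4] for this strategy in dual quantization).

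The proof below needs neither stage. In the right coordinates the cost of each half-cell is a convex function, and one only has to add these costs up. No second derivative, centroid estimate or fixed point argument is used, and bounded and unbounded supports are treated together.

Two precedents should be credited. The concavity of the density in quantile coordinates is a classical criterion for ln-concavity (see Bobkov [1]). For $n=2$, Nistor and Popescu [8, Theorem 5.1] proved that the error of a single cut is a convex function of the mass to its left, using the monotonicity of mean residual lives. We have not found the convexity for general $n$ in the literature. None of the cited results is assumed below.

## 1 The main result

Let $\mu$ have a density $f$. Set $m_\mu:=\inf\{f\ne0\}$ and $M_\mu:=\sup\{f\neq0\}$, both possibly infinite, $I:=(m_\mu,M_\mu)$ and $F_n^{\mu,+}:=\{x\in I^n : x_1<\cdots<x_n\}$.

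**Theorem 1** *If $f>0$ and $\ln f$ is concave on $I$, then for every $n\ge1$ the gradient $\nabla E_n^\mu$ has exactly one zero in $F_n^{\mu,+}$, and this zero minimizes $E_n^\mu$ over $\mathbb R^n$.*

This covers both cases of assumption $(\mathcal L)$ in [6, Theorem 1].

As $f$ is positive and continuous on $I$, the distribution function of $\mu$ is a $C^1$ diffeomorphism from $I$ onto $(0,1)$. Its inverse $Q$ carries Lebesgue measure to $\mu$, and

$$Q'=1/h,\qquad\text{where } h:=f\circ Q.$$

Theorem 1 rests on the following fact.

**Theorem 2** *Under the same assumption, the function*

$$G_n(p):=E_n^\mu\big(Q(p_1),\cdots,Q(p_n)\big)=\int_0^1\min_{1\le i\le n}\big(Q(s)-Q(p_i)\big)^2ds$$

*is strictly convex on $\Delta_n:=\{0<p_1<\cdots<p_n<1\}$.*

**Proof of theorem 2:** The function $h$ is continuous and its right derivative $(\ln f)'_+\circ Q$ is non-increasing, so $h$ is concave. Fix $\theta\in(0,1)$. For positive numbers, the Cauchy-Schwarz inequality gives

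$$\frac{\big((1-\theta)u_0+\theta u_1\big)^2}{(1-\theta)v_0+\theta v_1}\le(1-\theta)\frac{u_0^2}{v_0}+\theta\frac{u_1^2}{v_1},\qquad\text{with equality only if }\ \frac{u_1}{u_0}=\frac{v_1}{v_0}. \tag{1}$$

*Step 1 (one half-cell):* A *half-cell* is the interval between a point $a\in(0,1)$, which stands for a prototype, and another point $b\in[0,1]$. Its length is $w:=|b-a|$. Its cost $W(a,b)$ is the integral of $(Q-Q(a))^2$ over it, which is finite since $\mu$ has a second moment. The substitution $s=a+t(b-a)$ gives

$$W(a,b)=\int_0^1\frac{A(t)^2}{w}\,dt,\qquad A(t):=w\,\big|Q(a+t(b-a))-Q(a)\big|=\int_0^t\frac{w^2}{H(r)}\,dr, \tag{2}$$

where $H(r):=h(a+r(b-a))$. Both integrands have the form $u^2/v$.

Take two pairs $(a_0,b_0)$ and $(a_1,b_1)$ such that $b_0-a_0$ and $b_1-a_1$ have the same sign. Set $(a_\theta,b_\theta):=(1-\theta)(a_0,b_0)+\theta(a_1,b_1)$, and index $w,H,A,W$ accordingly. Then $w_\theta=(1-\theta)w_0+\theta w_1$, and $H_\theta\ge(1-\theta)H_0+\theta H_1$ because $h$ is concave. By (1),

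$$\frac{w_\theta^2}{H_\theta(r)}\le(1-\theta)\frac{w_0^2}{H_0(r)}+\theta\frac{w_1^2}{H_1(r)},\qquad 0<r<1. \tag{3}$$

Integrating in $r$ yields $A_\theta\le(1-\theta)A_0+\theta A_1$. Apply (1) again, now to $A^2/w$, and integrate in $t$:

$$W_\theta\le(1-\theta)W_0+\theta W_1. \tag{4}$$

If (3) is strict at some $r$, then by continuity $A_\theta<(1-\theta)A_0+\theta A_1$ on $(r,1)$, so (4) is strict. Hence equality in (4) forces $w_1/w_0=H_1(r)/H_0(r)$ for every $r\in(0,1)$. Letting $r$ tend to $0$ and to $1$, it forces

$$\frac{w_1}{w_0}=\frac{h(a_1)}{h(a_0)}\qquad\text{and, if } b_0,b_1\in(0,1),\qquad\frac{w_1}{w_0}=\frac{h(b_1)}{h(b_0)}. \tag{5}$$

*Step 2 (adding up the half-cells):* Any subdivision $0=q_0<p_1<q_1<\cdots<p_n<q_n=1$ cuts $(0,1)$ into $2n$ half-cells, and

$$G_n(p)\le\sum_{i=1}^n\big(W(p_i,q_{i-1})+W(p_i,q_i)\big). \tag{6}$$

Equality holds for the nearest neighbor subdivision, defined by $Q(q_i)=\frac12\big(Q(p_i)+Q(p_{i+1})\big)$ for $1\le i<n$.

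Let $p^0,p^1\in\Delta_n$, with nearest neighbor subdivisions $(p^0,q^0)$ and $(p^1,q^1)$. Apply (6) to the subdivision $(1-\theta)(p^0,q^0)+\theta(p^1,q^1)$, then (4) to each term:

$$G_n\big((1-\theta)p^0+\theta p^1\big)\le(1-\theta)G_n(p^0)+\theta G_n(p^1).$$

If this is an equality, then (5) holds for all $2n$ half-cells. Adjacent half-cells share an endpoint in $(0,1)$, so they have the same ratio $w_1/w_0$. The lengths add up to $1$ in both subdivisions, so this common ratio is $1$, and $p^0=p^1$. $\diamond$

**Proof of theorem 1:** *Step 1 (uniqueness):* Let $x\in\mathbb R^n$ have distinct components. The integrand defining $E_n^\mu$ is differentiable at $x$ for all but finitely many $u$, and is Lipschitz near $x$ with constant $O(1+|u|)$. By dominated convergence, $E_n^\mu$ is differentiable at $x$ and

$$\frac{\partial E_n^\mu}{\partial x_i}(x)=2\int_{C_i}(x_i-u)\,\mu(du), \tag{7}$$

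where $C_i$ is the set of points whose nearest prototype is $x_i$. By the chain rule, the zeros of $\nabla E_n^\mu$ in $F_n^{\mu,+}$ correspond under $Q$ to the critical points of $G_n$. A strictly convex function has at most one critical point.

*Step 2 (existence):* This is the standard compactness argument. Extend $E_n^\mu$ to $[-\infty,+\infty]^n$ by the same formula. It is lower semicontinuous by Fatou's Lemma, so it attains its minimum at some $x^*$.

No component of $x^*$ can be deleted without changing the distortion. Otherwise, moving that component to an unoccupied point of $I$ would strictly lower the distortion. Hence the components are finite and distinct, and every $\mu(C_i)$ is positive. Therefore $\nabla E_n^\mu(x^*)=0$, and (7) shows that $x_i^*$ is the mean of $\mu$ on $C_i$, which lies in $I$. After reordering, $x^*\in F_n^{\mu,+}$. $\diamond$

**Remark:** The change of variables cannot be dispensed with. If $M_\mu=+\infty$ and $n\ge2$, then $E_n^\mu(x)<E_{n-1}^\mu(x_1,\cdots,x_{n-1})$ on $F_n^{\mu,+}$, and the left side tends to the right side as $x_n\to+\infty$. No convex function of $x_n$ behaves in this way.

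**Failure of convexity when $f$ is not ln-concave:** Assume only that $f$ is positive and continuous on $I$, and suppose that $G_n$ is convex for every $n$. We show that $\ln f$ is concave.

For $0<a<b<1$, evaluate $G_{2N}$ at the points $ja/N$ ($1\le j\le N$) and $b+j(1-b)/N$ ($0\le j<N$), which are affine in $(a,b)$. As $N\to+\infty$, dominated convergence shows that

$$\Gamma(a,b):=\int_a^b\min\big(Q(s)-Q(a),\,Q(b)-Q(s)\big)^2ds$$

is convex. Hence so is the function

$$(a,w)\longmapsto\lim_{\varepsilon\downarrow0}12\,\varepsilon^{-3}\,\Gamma(a,a+\varepsilon w)=\frac{w^3}{h(a)^2}\qquad\text{on }(0,1)\times(0,+\infty).$$

Take $w_0:=h(a_0)$ and $w_1:=h(a_1)$. Convexity between $(a_0,w_0)$ and $(a_1,w_1)$ reads $w_\theta^3/h(a_\theta)^2\le w_\theta$, that is $h(a_\theta)\ge(1-\theta)h(a_0)+\theta h(a_1)$. So $h$ is concave, and the right derivative $h'_+\circ Q^{-1}$ of $\ln f$ is non-increasing, as claimed.

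**Examples:** The concave function $h$ is often explicit:

- $h(p)=1$ for the uniform distribution on $[0,1]$,
- $h(p)=\lambda(1-p)$ for the exponential distribution with parameter $\lambda$,
- $h(p)=p(1-p)$ for the logistic distribution,
- $h(p)=\min(p,1-p)$ for the Laplace density $\frac12e^{-|u|}$, which satisfies the assumption of Theorem 1 but not assumption $(\mathcal L)$ of [6].

Convexity also gives a computable bound on how far from optimal the current state of the algorithm is.

**Corollary 3** *Under the assumption of Theorem 1, every $x\in F_n^{\mu,+}$ satisfies*

$$E_n^\mu(x)-\min_{\mathbb R^n}E_n^\mu\le\sum_{i=1}^n\frac1{f(x_i)}\left|\frac{\partial E_n^\mu}{\partial x_i}(x)\right|.$$

**Proof:** Write $x_i=Q(p_i)$ and $x_i^*=Q(p_i^*)$. By convexity, $G_n(p)-G_n(p^*)\le\nabla G_n(p)\cdot(p-p^*)$. Moreover $|p_i-p_i^*|\le1$ and $Q'(p_i)=1/f(x_i)$. $\diamond$

**Remark:** Theorem 2 still holds when $(x_i-u)^2$ is replaced by $\rho(|x_i-u|)$, where $\rho:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing, provided the distortion is finite everywhere. The integrand $A^2/w$ in (2) becomes $w\rho(A/w)$. This is convex in $(A,w)$ and strictly increasing in $A$, which is all that the passage from (3) to (4) and (5) requires.
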